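\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Incremental Causal Effect for Time to Treatment under\\ Time-Varying Unmeasured Confounding: Identification and\\ Minimax Rates from One Stream of Proxy Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean outcome under an intervention that multiplies the hazard of starting treatment. Ying, Zhao and Xu identified this incremental causal effect without positivity, provided that measured baseline covariates account for all confounding. We extend their theorem to unmeasured confounders that vary arbitrarily over time, provided that they are reflected in the unobserved intensity of one stream of conditionally Poisson proxy events. We need no second proxy, no completeness assumption and no model for the hidden dynamics, and positivity remains unnecessary. When the hazard is additive in the proxy intensity, the effect is an explicit weighted mean, and its minimax rate of estimation is $n^{-1/4}$. More precisely, the rate is $\delta+\min\{n^{-1/4},(s\sqrt n)^{-1}\}$ for proxies of strength at least $s$ and hazards within $\delta$ of the additive model. With finitely many coefficients, the estimator can be tuned to be root-$n$ asymptotically normal at every fixed law of the additive model, without a rank condition. We also show that additivity is necessary for uniformly consistent estimation when the hidden dynamics are unrestricted.
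\end{abstract}

\section{Introduction}

Consider the rheumatoid arthritis study analyzed by \citet{ying2025}, which asks how joint pain would change if methotrexate were started at a higher or lower rate. The disease flares and subsides. A flare makes a prescription more likely and also predicts later pain, and no baseline questionnaire captures it. Suppose that patients log episodes of morning stiffness in a research diary that their physician does not see. Entries become more frequent during a flare, but each patient makes only a few, far too few to reconstruct the course of the disease. Can such a record remove the confounding?

The target in this study is an incremental causal effect, a notion due to \citet{kennedy2019}. \citet{ying2025} carried it over to a continuous time to treatment $T$ by multiplying the hazard of $T$ by a chosen factor $\theta$. Let $Y$ be measured at time $\tau$, and put $X=T\wedge\tau$ and $\Delta=1(T<\tau)$. Their main theorem says that, if the baseline covariates $L$ contain all confounders, the mean outcome under the intervention is
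\begin{equation}\label{eq:source}
\psi(\theta)=\E\Big[\theta(X,L)^{\Delta}\exp\Big\{-\int_0^X\{\theta(t,L)-1\}\lambda(t|L)\,dt\Big\}Y\Big].
\end{equation}
Positivity is not required. Among their open questions are the extensions to time-varying confounders and to unmeasured confounders with proxies.

This paper makes both extensions at once, for proxies that take the form of events in time. We prove that $\psi(\theta)$ is identified when the treatment hazard is any unknown function of the measured history and of the \emph{unobserved} intensity of the proxy events (Theorem~\ref{thm:iden}). The setting of \eqref{eq:source} is the case with no events. When the function is additive, it suffices to attach one factor per event to the weight in \eqref{eq:source}. The coefficients in these factors solve linear moment equations, and \emph{every} solution gives the correct effect (Theorem~\ref{thm:ipw}). A quantitative form of this fact gives an estimator with a finite-sample risk bound (Theorem~\ref{thm:rate}) and a normal limit (Theorem~\ref{thm:an}). Finally, the risk bound is sharp (Theorem~\ref{thm:lower}), and additivity cannot be dispensed with (Theorem~\ref{thm:link}).

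Section~\ref{sec:comp} explains how completeness is avoided, and Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:iden}, \ref{sec:est} and~\ref{sec:opt} treat identification, estimation and optimality. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:dis} lists limitations. The proofs are in the appendix.

\subsection{Completeness assumption}\label{sec:comp}

Proxy methods usually employ two proxies. One enters a ``bridge'' function that stands in for the unknown weight or regression. The other serves as an instrument for learning that function. A completeness assumption, which for discrete variables is a rank condition, ensures that the instrument detects every incorrect bridge. Assumptions of this kind cannot in general be tested \citep{canay2013}, and convergence rates typically require further conditions on the ill-posedness of the problem.

In continuous time, the past of an event stream can be the instrument for its present. Suppose that a candidate bridge makes a cumulative error $D(t)$ in the log weight. The past events provide an unbiased measurement of $D(t)$. Using it as the instrument yields the moment
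\[
\E\int_0^\tau D(t)\,dD(t)=\tfrac12\,\E D(\tau)^2 .
\]
Hence any error that escapes the instruments also leaves the weight unchanged. This identity takes the place of both completeness and conditions on ill-posedness.

\section{Related Work}\label{sec:lit}

The closest follow-up to \citet{ying2025} is \citet{zhao2026}, who derive the efficient influence function of $\psi(\theta)$, allow machine learning of the nuisance functions, and construct uniform confidence bands. They retain no unmeasured confounding given baseline covariates. \citet{martinussen2026} develop debiased inference for stochastic treatment interventions with survival outcomes. \citet{roysland2025} give graphical criteria under which unobserved processes can be ignored when reweighting in continuous time. The hidden processes studied here cannot be ignored. \citet{shen2026} allow unmeasured confounding for incremental effects of binary treatments and obtain bounds. We know of no earlier result that point identifies hazard-multiplying effects from proxies.

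Proximal identification with two proxies is developed by \citet{miao2018}, its weighting form by \citet{cui2024}, and its discrete-time longitudinal form by \citet{ying2023}. \citet{kallus2021} replace completeness by the existence of both an outcome bridge and a treatment bridge. \citet{park2024} use a single proxy for the effect of a point treatment on the treated. Our assumptions differ from those in these papers and do not contain them. In particular, our proxy may not affect treatment.

Several of our tools are borrowed. Theorem~\ref{thm:iden} is an effect restoration argument in the spirit of \citet{kuroki2014}, and it uses the classical fact that a doubly stochastic Poisson process determines the law of its intensity \citep{kallenberg2017}. Conditionally unbiased weights for mismeasured covariates appear in \citet{mccaffrey2013}. Our product over events is the Poisson estimator of an exponential, familiar from simulation of diffusions \citep{beskos2006}. Additive hazards are due to \citet{aalen1989}, and lagged measurements are standard instruments in panel data \citep{griliches1986}. We regularize by proximal point steps \citep{rockafellar1976}. The exponent $1/4$ in the lower bound has the same origin as in finite mixtures \citep{chen1995}: slight heterogeneity is visible only at second order.

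\section{Proposed approach}

\subsection{Estimand and Weighted Identification}\label{sec:iden}

Let $Y_t$, $0\le t\le\tau$, be the outcome if treatment starts at $t$, with $Y_\tau$ the outcome without treatment. Let $L_t$ be the history through time $t$ of the measured covariates in the absence of treatment. Let $\cG$ be a $\sigma$-field containing these processes together with any unmeasured variables and processes. All processes are jointly measurable. Given $\cG$, the time $T$ has a hazard $\lambda(t)\ge0$ with $\int_0^\tau\lambda(t)dt<\infty$. The hazard may vanish at any times and for any subjects.

Fix a known bounded factor $\theta(t)=\theta(t,L_t)\ge0$, and put $k(t)=\theta(t)-1$. Let $T(\theta)$ have hazard $\theta(t)\lambda(t)$ given $\cG$. The estimand, assumed to exist, is
\[
\psi(\theta)=\E\,Y_{T(\theta)\wedge\tau}.
\]
Before time $X$ we record $J$ proxy events, at times $t_j$ and with marks $z_j$ in a standard Borel space $\cZ$. A mark might be a diagnosis code or a severity score. With $Z=\{(t_j,z_j)\}_{j\le J}$, an observation is $O=(L_X,X,\Delta,Y,Z)$. Events after $X$ are not used, so treatment may affect them freely.

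\begin{assump}[Consistency]\label{a:cons}
$Y=Y_X$.
\end{assump}

\begin{assump}[Proxy Events]\label{a:proxy}
There is a $\cG$-measurable kernel $\nu(t,dz)$ with $\int_0^\tau\nu(t,\cZ)dt<\infty$ such that, given $(\cG,T)$, $Z$ is a Poisson process on $[0,X)\times\cZ$ with mean measure $\nu(t,dz)dt$.
\end{assump}

Thus the events influence neither the treatment nor the outcome. The Poisson form expresses that, given the hidden process, records from disjoint periods are independent. The law of $\nu$ is unrestricted; it need not be Markov, stationary or continuous. Write $V_t$ for the restriction of the measure $\nu(u,dz)du$ to $[0,t)\times\cZ$.

\begin{assump}[Confounding Reflected in the Proxy Intensity]\label{a:link}
For some unknown measurable $g\ge0$, almost surely $\lambda(t)=g(t,L_t,V_t)$ for almost every $t$.
\end{assump}

By Lebesgue differentiation, $V_t$ determines $\nu(t,\cdot)$ for almost every $t$. The assumption therefore covers any hazard driven by a hidden state, as long as different states produce different proxy intensities.

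\begin{thm}[Identification]\label{thm:iden}
Two models that satisfy Assumptions~\ref{a:cons}--\ref{a:link} and give the same distribution to $O$ have the same value of $\psi(\theta)$.
\end{thm}

When $\nu\equiv0$ and $L_t=L$, Assumption~\ref{a:proxy} is empty, and Assumption~\ref{a:link} is the no unmeasured confounding assumption of \citet{ying2025}. Here we read their independence $T\perp Y_t\mid L$ jointly in $t$. Some such reading is needed for a continuous treatment \citep{gill2001}, since otherwise $Y_t=1(T=t)$ would be allowed.

To obtain a usable formula, let $a=(a_0,a_1)$ be a pair of bounded functions $a_0(t)=a_0(t,L_t)$ and $a_1(t,z)=a_1(t,z,L_t)$, and set
\[
\lambda_a(t)=a_0(t)+\int a_1(t,z)\,\nu(t,dz).
\]
We call the hazard \emph{additive} if $\lambda=\lambda_a$ for some $a$. This can hold automatically. Suppose that $\lambda$ and $\nu$ are functions of a hidden state $u$ with finitely many values, and that the vectors $(1,\nu(\cdot|u))$ are linearly independent. Then every hazard is additive, however the state evolves. With two states, such as flare and remission, one unmarked stream with two different rates is enough.

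Define the observable quantities
\begin{align}
w_a&=\theta(X)^\Delta\exp\Big\{-\int_0^Xk(t)a_0(t)dt\Big\}\prod_{j=1}^J\{1-k(t_j)a_1(t_j,z_j)\},\label{eq:w}\\
A_a(t)&=\int_0^{t\wedge X}k(u)a_0(u)du+\sum_{t_j\le t}k(t_j)a_1(t_j,z_j).\notag
\end{align}
The weight $w_a$ may be negative. With $\omega(t)=1+\tau-t$, put
\[
M(a,a')=\E\Big[\Delta\,\omega(X)k(X)A_{a'}(X)-\int_0^\tau\omega(t)A_{a'}(t-)\,dA_a(t)\Big].
\]

\begin{assump}[Boundedness]\label{a:bdd}
For a constant $K\ge2$, each of $|Y_t|$, $\theta(t)$, $\lambda(t)$ and $\nu(t,\cZ)$ is at most $K$.
\end{assump}

\begin{thm}[Weighted Identification]\label{thm:ipw}
Under Assumptions~\ref{a:cons}, \ref{a:proxy} and~\ref{a:bdd}, suppose that $\lambda=\lambda_{a^*}$. Then $a^*$ solves the observed-data equations
\[
M(a,a')=0\quad\text{for all bounded }a'.
\]
Moreover, every bounded solution $a$ satisfies $\psi(\theta)=\E(w_aY)$.
\end{thm}

Without proxy events, $a_0^*=\lambda(t|L)$, and \eqref{eq:w} is the weight in \eqref{eq:source}.

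\subsection{Weighted Estimation and Inference}\label{sec:est}

Let $O_1,\dots,O_n$ be independent copies of $O$. Choose features $\phi_0(t,L_t)$ and $\phi_1(t,z,L_t)$ of norm at most $K$ in a separable real Hilbert space $(\cH,|\cdot|)$. To $\gamma\in\cH$ attach the pair $a=(\ip\gamma{\phi_0},\ip\gamma{\phi_1})$, and write $\lambda_\gamma$ and $w_\gamma$ accordingly. This covers parametric models as well as reproducing kernel spaces with bounded kernel. Put
\begin{gather*}
\Phi(t)=\int_0^{t\wedge X}k(u)\phi_0(u,L_u)du+\sum_{t_j\le t}k(t_j)\phi_1(t_j,z_j,L_{t_j}),\\
b(O)=\Delta\,\omega(X)k(X)\Phi(X),\qquad
G(O)\gamma=\int_0^\tau\omega(t)\Phi(t-)\,d\ip\gamma{\Phi(t)} .
\end{gather*}
Let $b,G$ be the expectations of $b(O),G(O)$, and let $b_n,G_n$ be their sample means. Then $M(\gamma,x)=\ip x{b-G\gamma}$.

Let $\B=\{\gamma:|\gamma|\le2K\}$ and fix $\alpha\in(0,1]$. Starting from $\hat\gamma_0=0$, take measurable solutions of
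\begin{equation}\label{eq:fp}
\hat\gamma_r=\operatorname{Proj}_{\B}\big\{\hat\gamma_{r-1}+\alpha^{-1}(b_n-G_n\hat\gamma_r)\big\},\qquad r=1,2 .
\end{equation}
Solutions exist by Schauder's theorem, because $G_n$ is compact. When the constraint is inactive, \eqref{eq:fp} is the linear system $(G_n+\alpha I)\hat\gamma_r=b_n+\alpha\hat\gamma_{r-1}$. The estimator is
\[
\hat\psi(\theta)=\Psi_n(\hat\gamma_2),\qquad \Psi_n(\gamma)=\frac1n\sum_{i=1}^nw_\gamma(O_i)Y_i .
\]

For $s,\delta\ge0$, let $\cP(s,\delta)$ consist of the models that satisfy Assumptions~\ref{a:cons}, \ref{a:proxy} and~\ref{a:bdd} together with
\begin{gather}
\E\int_0^X\{\lambda(t)-\lambda_{\gamma^*}(t)\}^2dt\le\delta^2\quad\text{for some }|\gamma^*|\le K,\label{eq:delta}\\
2\ip x{Gx}\ge s^2|x|^2\quad\text{for all }x\in\cH.\label{eq:s}
\end{gather}
The residual in \eqref{eq:delta} may contain confounding that the proxies miss altogether. The number $s$ measures the strength of the proxies. By Lemma~\ref{lem:key} in the appendix, \eqref{eq:s} always holds with $s=0$.

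\begin{thm}[Rate of Convergence]\label{thm:rate}
Let $\rho=\alpha+n^{-1/2}$. For a constant $C$ that depends only on $K$ and $\tau$,
\[
\sup_{\cP(s,\delta)}\E|\hat\psi(\theta)-\psi(\theta)|\le C\big[\delta+\min\{\rho^{1/2},\rho/s\}\big].
\]
In particular, $\alpha=n^{-1/2}$ gives the rate $\delta+\min\{n^{-1/4},(s\sqrt n)^{-1}\}$.
\end{thm}

The estimator uses neither $s$ nor $\delta$. The bound does not involve the dimension of $\cH$ or the spectrum of $G$. For inference, let $\Psi(\gamma)=\E(w_\gamma Y)$, and let a superscript $+$ denote the Moore--Penrose inverse.

\begin{thm}[Asymptotic Normality]\label{thm:an}
Let $\cH$ be finite dimensional, and fix any model in $\cP(0,0)$; the matrix $G$ may be singular. Suppose that $\sqrt n\alpha\to\infty$ and $\sqrt n\alpha^2\to0$. Put $\gamma^\circ=G^+b$, $\xi=(G^\top)^+\nabla\Psi(\gamma^\circ)$ and
\[
\zeta(O)=w_{\gamma^\circ}Y-\psi(\theta)+\ip\xi{b(O)-G(O)\gamma^\circ}.
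\]
Then
\[
\sqrt n\{\hat\psi(\theta)-\psi(\theta)\}=\frac1{\sqrt n}\sum_{i=1}^n\zeta(O_i)+o_P(1)\to\mathcal N(0,\E\zeta^2)
\]
in distribution. The sample mean of $\zeta^2$ remains consistent for $\E\zeta^2$ when $\gamma^\circ$, $\psi(\theta)$ and $\xi$ are replaced by $\hat\gamma_2$, $\hat\psi(\theta)$ and $\hat\xi=(G_n^\top+\alpha I)^{+}\nabla\Psi_n(\hat\gamma_2)$.
\end{thm}

Wald intervals are therefore valid at each such law with $\E\zeta^2>0$. The choice $\alpha=n^{-1/2}\log n$ meets the conditions and costs at most a logarithmic factor in Theorem~\ref{thm:rate}. The convergence is not uniform over $\cP(0,0)$, and by the next theorem no estimator is uniformly root-$n$ consistent there.

\subsection{Optimality}\label{sec:opt}

For the lower bounds we need no covariates, unmarked events of rate $\nu(t)$, and a constant $\theta\in(0,K]$ with $\theta\ne1$. Infima are over all estimators. The positive constants $c$, $C$ and $s_0$ depend only on $K$, $\tau$ and $\theta$.

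\begin{thm}[Minimax Rate]\label{thm:lower}
Let $\cH=\mathbb R^2$, $\phi_0=(1,0)$ and $\phi_1=(0,1)$, so that $\lambda_\gamma=\gamma_1+\gamma_2\nu$. For all $n\ge1$, $s\in[0,s_0]$ and $\delta\in[0,1]$,
\[
\inf_{\tilde\psi}\sup_{\cP(s,\delta)}\E|\tilde\psi-\psi(\theta)|\ge c\big[\delta+\min\{n^{-1/4},(s\sqrt n)^{-1}\}\big].
\]
\end{thm}

Thus Theorem~\ref{thm:rate} is sharp in $n$, $s$ and $\delta$. At $s=0$, infinitely many unknown coefficients cost no more in rate than two.

Now let $g:[0,K]\to[0,K]$ be continuous and \emph{known}. Let $\cP_g$ consist of the models that satisfy Assumptions~\ref{a:cons}, \ref{a:proxy} and~\ref{a:bdd} with $\lambda(t)=g(\nu(t))$. Let $\delta_g$ be the uniform distance on $[0,K]$ from $g$ to the affine functions.

\begin{thm}[Necessity of Additivity]\label{thm:link}
For all $n\ge1$,
\[
c\,\delta_g\le\inf_{\tilde\psi}\sup_{\cP_g}\E|\tilde\psi-\psi(\theta)|\le C(\delta_g+n^{-1/2}).
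\]
\end{thm}

So $\psi(\theta)$ is identified on $\cP_g$ for every $g$, but it can be estimated uniformly consistently if and only if $g$ is affine.

\section{Worked example}\label{sec:ex}

The calculations in this section are exact; we report no simulation or data analysis. Let $U=\pm1$ be an unmeasured fair sign, let $\lambda=1+\eta U$ with $0<\eta<1$, and let $Y_t=U$ for all $t$. Treatment does nothing, so $\psi(\theta)=0$. Take $\theta=2$. Formula \eqref{eq:source}, applied with the marginal hazard, equals the mean of $U$ for whichever of two independent subjects is treated first, with a fair coin deciding if neither is treated by $\tau$. Pairs with equal signs cancel, and the result is $\eta(1-e^{-2\tau})/2\ne0$.

Now suppose that proxy events occur at rate $\nu=\lambda$, so that $a_0=0$ and $a_1=1$. Theorem~\ref{thm:ipw} reads
\[
\psi(2)=\E\{2^\Delta\,1(J=0)\,Y\}.
\]
This can be seen directly. The first occurrence of either a proxy event or treatment has hazard $2\lambda$, and it is a treatment with probability $1/2$, whatever the hidden state.

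The proxy noise also has an explicit price. Whenever $\lambda=\lambda_a$, the conditional second moment of $w_a$ given $(\cG,T)$ is the square of the weight based on the true hazard, multiplied by $\exp\{\int_0^X\!\int k^2a_1^2\,\nu(t,dz)dt\}$; see \eqref{eq:pgf} below. If $\nu=m\lambda$ and $a_1=1/m$, this factor is $\exp(m^{-1}\int_0^Xk^2\lambda\,dt)$, which tends to one as the events become frequent.

\section{Conclusion}\label{sec:dis}

One stream of proxy events extends the identification of incremental effects to time-varying unmeasured confounding, still without positivity. For additive hazards it yields an explicit estimator with a sharp rate.

The main restriction is Assumption~\ref{a:proxy}. It excludes events that trigger treatment, affect the outcome, or cause later events, and its plausibility must be argued in each application. Three questions remain. First, we prove asymptotic normality only for finitely many coefficients, and we do not claim efficiency. Second, the lower bound in Theorem~\ref{thm:link} uses rapidly switching hidden states, so nonadditive hazards may be estimable when the hidden paths are smooth. Third, a second stream might make it possible to allow self-exciting events.

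\appendix
\section{Proofs}

We write $\psi=\psi(\theta)$ and begin with some standard facts. For a Poisson process $\{x_j\}$ with finite mean measure $V$, and bounded functions $f$ and $q$ of either sign,
\begin{equation}\label{eq:pgf}
\E\prod_j\{1+f(x_j)\}=e^{\int f\,dV},\qquad
\E\sum_jf(x_j)=\int f\,dV,\qquad
\E\sum_{i\ne j}q(x_i,x_j)=\iint q\,dV\,dV .
\end{equation}
All three follow by conditioning on the number of points.

Given $\cG$, the time $X$ has density $\lambda(t)\exp(-\int_0^t\lambda)$ on $[0,\tau)$ and mass $\exp(-\int_0^\tau\lambda)$ at $\tau$. Hence, for any bounded $\cG$-measurable process $f$,
\begin{equation}\label{eq:haz}
\E\{\Delta f(X)\}=\E\int_0^Xf(t)\lambda(t)dt .
\end{equation}
Multiplying this density and mass by $\theta(X)^\Delta\exp(-\int_0^Xk\lambda)$ gives those of $T(\theta)\wedge\tau$. The process $(Y_t)$ is $\cG$-measurable, so Assumption~\ref{a:cons} yields
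\begin{equation}\label{eq:oracle}
\psi=\E\Big[\theta(X)^\Delta\exp\Big\{-\int_0^Xk(t)\lambda(t)dt\Big\}Y\Big].
\end{equation}
This is the argument of \citet{ying2025}, applied conditionally on $\cG$.

\subsection{Proof of Theorem \ref{thm:iden}}

Let $F=F(L_X,X,Y)\ge0$ be bounded, and let $f_1,\dots,f_r$ be measurable maps from $[0,\tau]\times\cZ$ to $[0,1]$. By Assumption~\ref{a:proxy} and \eqref{eq:pgf}, for $u\in[0,1/r]^r$,
\[
\E\Big[F\prod_j\Big\{1-\sum_lu_lf_l(t_j,z_j)\Big\}\Big]=\E\Big[F\exp\Big\{-\sum_lu_l\int f_l\,dV_X\Big\}\Big].
\]
The left side depends only on the law of $O$. The right side is the Laplace transform of a finite measure on $[0,\infty)^r$, and by analyticity its values on the cube determine that measure. The maps $V\mapsto\int f\,dV$ generate the $\sigma$-field on finite measures. Thus the two models give the same law to $S=(L_X,X,Y,V_X)$.

Let $g$ and $\tilde g$ be the functions in Assumption~\ref{a:link} for the two models, and let $q=\operatorname{sign}(g-\tilde g)$. For $t\le X$, the pair $(L_t,V_t)$ is a function of $S$. Applying \eqref{eq:haz} in each model gives, under the common law of $S$,
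\[
\E\int_0^X(qg)(t,L_t,V_t)dt=\E\{\Delta\,q(X,L_X,V_X)\}=\E\int_0^X(q\tilde g)(t,L_t,V_t)dt .
\]
Both integrals converge absolutely, by \eqref{eq:haz} with $f=1$. Subtracting gives $\E\int_0^X|g-\tilde g|(t,L_t,V_t)dt=0$. The integrand in \eqref{eq:oracle} is therefore almost surely the same function of $S$ in both models. \qed

\subsection{Proof of Theorem \ref{thm:ipw}}

Define
\[
D_a(t)=\int_0^{t\wedge X}k(u)\lambda_a(u)du,\qquad
\|a\|_*^2=\E D_a(\tau)^2+\int_0^\tau\E D_a(t)^2dt .
\]
Under Assumption~\ref{a:bdd}, $J$ is stochastically dominated by a Poisson variable with mean $K\tau$. It has all exponential moments, so the expectations below are finite.

\begin{lem}\label{lem:key}
Under Assumptions~\ref{a:cons}, \ref{a:proxy} and~\ref{a:bdd}, for all bounded $a$ and $a'$,
\begin{align}
\E(w_aY)&=\E\{\theta(X)^\Delta e^{-D_a(\tau)}Y\},\label{eq:k1}\\
M(a,a')&=\E\int_0^X\omega(t)D_{a'}(t)k(t)\{\lambda(t)-\lambda_a(t)\}dt,\label{eq:k2}\\
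\E\int_0^\tau\omega(t)A_a(t-)\,dA_a(t)&=\E\int_0^\tau\omega(t)D_a(t)\,dD_a(t)=\tfrac12\|a\|_*^2.\label{eq:k3}
\end{align}
In particular, $2\ip x{Gx}=\|x\|_*^2$ for every $x\in\cH$.
\end{lem}

\begin{proof}
Condition on $(\cG,T)$, which fixes $X$, $Y$ and the covariates. The first identity in \eqref{eq:pgf} gives \eqref{eq:k1}. The second shows that $A_{a'}(X)$ has conditional mean $D_{a'}(X)$.

Next split $A_a$ and $A_{a'}$ into their continuous and jump parts. Because of the left limit, the jump-by-jump term of $\int\omega(t)A_{a'}(t-)dA_a(t)$ is a sum over pairs of events with $t_i<t_j$. The last two identities in \eqref{eq:pgf} therefore give
\[
\E\Big[\int_0^\tau\omega(t)A_{a'}(t-)\,dA_a(t)\Bigm|\cG,T\Big]=\int_0^\tau\omega(t)D_{a'}(t)\,dD_a(t).
\]
This proves the first equality in \eqref{eq:k3}. Together with \eqref{eq:haz} for $f(t)=\omega(t)k(t)\int_0^tk\lambda_{a'}$, it also proves \eqref{eq:k2}. Finally, $D_a$ is absolutely continuous, $D_a(0)=0$, $\omega(\tau)=1$ and $\omega'=-1$. Integration by parts gives $2\int_0^\tau\omega D_a\,dD_a=D_a(\tau)^2+\int_0^\tau D_a^2\,dt$.
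\end{proof}

If $\lambda=\lambda_{a^*}$, then $M(a^*,\cdot)=0$ by \eqref{eq:k2}. For any bounded solution $a$, \eqref{eq:k2} and \eqref{eq:k3} give
\[
0=M(a,a^*-a)=\tfrac12\|a^*-a\|_*^2 .
\]
Hence $D_a(\tau)=\int_0^Xk\lambda$ almost surely, and \eqref{eq:k1} coincides with \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Here $C$ denotes constants that depend only on $K$ and $\tau$.

\begin{lem}\label{lem:emp}
Each of $|b_n-b|$, $\|G_n-G\|$, $\sup_\B|\Psi_n-\Psi|$ and $\sup_\B|\nabla\Psi_n-\nabla\Psi|$ has expectation at most $Cn^{-1/2}$.
\end{lem}

\begin{proof}
For independent copies of a random element $Q$ of a Hilbert space, the sample mean satisfies $\E|\bar Q_n-\E Q|\le(\E|Q|^2/n)^{1/2}$. The total variation of $\Phi$ is at most $C(1+J)$. So $|b(O)|$ and the Hilbert--Schmidt norm of $G(O)$ are at most $C(1+J)^2$, which gives the first two bounds.

For the others, write $w_\gamma Y=\theta(X)^\Delta Ye^{-\ip\gamma{x_0}}\prod_{j=1}^J(1-\ip\gamma{x_j})$, where $\sum_{j\ge0}|x_j|\le C(1+J)$. Expand in powers of $\gamma$ and compare term by term with $\prod_{j\ge0}e^{|\gamma||x_j|}$. This gives
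\[
w_\gamma Y=\sum_{r\ge0}\ip{\gamma^{\otimes r}}{Q_r},\qquad Q_r\in\cH^{\otimes r},\qquad |Q_r|\le K^2\frac{\{C(1+J)\}^r}{r!}.
\]
In particular $(4K)^r|Q_r|\le K^2e^{4KC(1+J)}$, so $(\E|Q_r|^2)^{1/2}\le C(4K)^{-r}$. The two suprema thus have expectation at most $\sum_r(1+r)(2K)^r\,C(4K)^{-r}n^{-1/2}\le Cn^{-1/2}$.
\end{proof}

By the characterization of projections onto convex sets, \eqref{eq:fp} says that $\hat\gamma_r\in\B$ and
\begin{equation}\label{eq:vi}
\ip{b_n-G_n\hat\gamma_r-\alpha(\hat\gamma_r-\hat\gamma_{r-1})}{\gamma-\hat\gamma_r}\le0\quad\text{for all }\gamma\in\B .
\end{equation}
Let $d=\hat\gamma_2-\gamma^*$ and $\epsilon=\alpha+|b_n-b|+\|G_n-G\|$, so that $\E\epsilon\le C\rho$. Taking $r=2$ and $\gamma=\gamma^*$ in \eqref{eq:vi} gives $\ip d{G\hat\gamma_2-b}\le C\epsilon|d|$.

On the other hand, \eqref{eq:k2}, \eqref{eq:delta} and the Cauchy--Schwarz inequality give $|M(\gamma^*,x)|\le C\delta\|x\|_*$ for every $x\in\cH$. By Lemma~\ref{lem:key},
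\[
\ip d{G\hat\gamma_2-b}=\ip d{Gd}-M(\gamma^*,d)\ge\tfrac12\|d\|_*^2-C\delta\|d\|_* .
\]
We have $|d|\le3K$, and $s|d|\le\|d\|_*$ by \eqref{eq:s}. Hence
$\|d\|_*^2\le C\delta\|d\|_*+C\epsilon\min(1,\|d\|_*/s)$. Considering which of the two terms on the right is larger, we obtain
\[
\|d\|_*\le C\{\delta+\min(\epsilon^{1/2},\epsilon/s)\}.
\]
The exponents in \eqref{eq:oracle} and \eqref{eq:k1} are bounded by $C$ for $\gamma\in\B$. For every such $\gamma$, therefore,
\begin{equation}\label{eq:bias}
|\Psi(\gamma)-\psi|\le C\,\E\Big|D_\gamma(\tau)-\int_0^Xk\lambda\,dt\Big|\le C(\|\gamma-\gamma^*\|_*+\delta).
\end{equation}
Lemma~\ref{lem:emp} and Jensen's inequality now give
\[
\E|\hat\psi-\psi|\le C\{n^{-1/2}+\delta+\min(\rho^{1/2},\rho/s)\}.
\]
The term $n^{-1/2}$ is absorbed by the last one, since $n^{-1/2}\le\rho\le2$ and $s^2\le2\|G\|\le C$. \qed

\subsection{Proof of Theorem \ref{thm:an}}

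\emph{Step 1: the null space of $G$.} By Lemma~\ref{lem:key}, $G+G^\top$ is positive semidefinite. If $Gx=0$, then $\ip x{(G+G^\top)x}=0$, so $(G+G^\top)x=0$ and $G^\top x=0$. The converse holds in the same way. Thus $G$ and $G^\top$ have a common null space. Its orthogonal complement $\mathcal R$ is their common range, and both are invertible on $\mathcal R$. Let $\Pi$ be the orthogonal projection onto $\mathcal R$.

If $Gx=0$, then also $\|x\|_*=0$, so $D_x(\tau)=0$ almost surely. By \eqref{eq:k1}, $\Psi(\gamma)=\Psi(\Pi\gamma)$ for all $\gamma$, and hence $\nabla\Psi$ takes values in $\mathcal R$. Since $\delta=0$, we have $G\gamma^*=b$. Consequently
\[
\gamma^\circ=\Pi\gamma^*,\qquad G\gamma^\circ=b,\qquad \Psi(\gamma^\circ)=\psi,\qquad \xi\in\mathcal R,\qquad G^\top\xi=\nabla\Psi(\gamma^\circ).
\]

\emph{Step 2: consistency.} Put $e_n=b_n-G_n\gamma^\circ$ and $E_n=G_n-G$. Both are $O_P(n^{-1/2})$. With probability tending to one $\|E_n\|\le\alpha/2$, and we work on this event. Then $\ip x{(G_n+\alpha I)x}\ge\alpha|x|^2/2$. So $R_n=(G_n+\alpha I)^{-1}$ has norm at most $2/\alpha$, and \eqref{eq:vi} has a unique solution at each step. For a fixed vector $Gy$ in $\mathcal R$,
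\begin{equation}\label{eq:res}
R_nGy=y-R_n(\alpha I+E_n)y=O_P(1).
\end{equation}
The same bound holds with $R_n^\top$ and $G^\top$.

Let $\gamma^\circ+d_r$ be the unconstrained iterates, so that $d_0=-\gamma^\circ$ and
\begin{equation}\label{eq:rec}
(G_n+\alpha I)d_r=e_n+\alpha d_{r-1},\qquad r=1,2.
\end{equation}
By \eqref{eq:res}, $d_1=O_P(n^{-1/2}/\alpha+\alpha)$, and then $d_2$ has the same order. Since $\alpha^2=o(n^{-1/2})$, both are $O_P(n^{-1/2}/\alpha)=o_P(1)$. As $|\gamma^\circ|\le K$, the unconstrained iterates lie in $\B$, and so equal $\hat\gamma_1$ and $\hat\gamma_2$, with probability tending to one.

\emph{Step 3: expansion.} Applying $\Pi$ to \eqref{eq:rec} gives
\[
Gd_r=\Pi(e_n-E_nd_r)+\alpha\Pi(d_{r-1}-d_r).
\]
For $r=1$ this shows $\Pi d_1=O_P(\alpha)$. For $r=2$ it shows $\Pi d_2=O_P(n^{-1/2})$. Substituting these two bounds back gives $Gd_2=\Pi e_n+o_P(n^{-1/2})$. By \eqref{eq:k1}, $\Psi$ has bounded second derivatives on $\B$. Therefore
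\[
\Psi(\hat\gamma_2)-\psi=\ip{G^\top\xi}{\Pi d_2}+O(|\Pi d_2|^2)=\ip\xi{e_n}+o_P(n^{-1/2}).
\]
By Lemma~\ref{lem:emp},
\[
|(\Psi_n-\Psi)(\hat\gamma_2)-(\Psi_n-\Psi)(\gamma^\circ)|\le|d_2|\sup_\B|\nabla\Psi_n-\nabla\Psi|=o_P(n^{-1/2}).
\]
The last two displays give the stated expansion. The variable $\zeta$ is centered and square integrable, so the central limit theorem applies.

\emph{Step 4: the variance.} Since $\nabla\Psi(\hat\gamma_2)=\nabla\Psi(\gamma^\circ+\Pi d_2)$, Lemma~\ref{lem:emp} gives $\nabla\Psi_n(\hat\gamma_2)=G^\top\xi+O_P(n^{-1/2})$. Hence $\hat\xi-\xi=R_n^\top\{O_P(n^{-1/2})-\alpha\xi\}$, which is $o_P(1)$ by the transposed form of \eqref{eq:res}. On bounded sets, $\zeta$ is Lipschitz in $(\gamma^\circ,\psi,\xi)$ with a square integrable constant of the form $e^{C(1+J)}$. The law of large numbers finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

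We use Le Cam's two-point bound. If two models have effects $\psi$ and $\psi'$, and their $n$-sample laws are at total variation distance $v$, then every estimator has risk at least $|\psi-\psi'|(1-v)/2$ under one of them.

Let $U$ be a fair sign and let $\lambda=\bar\lambda+\eta U$, with $0\le\eta\le\bar\lambda\le K$. Let $Y_t=0$ for $t<\tau$, and let $Y_\tau=\pm1$ be drawn with conditional mean
\begin{equation}\label{eq:m}
m(U)=\{U+\tanh(\eta\tau)\}/2,
\end{equation}
independently of everything else given $U$. Since $\E(U\mid X=\tau)=-\tanh(\eta\tau)$, the outcome of an untreated subject is a fair sign. However,
\begin{equation}\label{eq:sep}
\psi=\E\{e^{-\theta\tau(\bar\lambda+\eta U)}m(U)\}
=-\frac{e^{-\theta\bar\lambda\tau}\sinh\{(\theta-1)\eta\tau\}}{2\cosh(\eta\tau)},
\qquad\text{so }|\psi|\ge c\eta .
\end{equation}
In this proof we take $\bar\lambda=1$.

\emph{The sampling term.} Let $\nu=1+hU$ with $0<h\le1/2$ and $0\le\eta\le h$, and call the model $P_\eta$. It is additive, with $\gamma^*=(1-\eta/h,\eta/h)$. Restricting to the event $X=\tau$, we find
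\[
\|x\|_*^2\ge\E D_x(\tau)^2\ge(\theta-1)^2\tau^2e^{-2\tau}\{(x_1+x_2)^2+h^2x_2^2\}\ge c_1^2h^2|x|^2
\]
for a constant $c_1>0$. So $P_\eta\in\cP(s,0)$ whenever $h\ge s/c_1$. Set $s_0=c_1/2$.

As reference measure take the law of $O$ when $\lambda=\nu=1$ and $Y_\tau$ is an independent fair sign. The density of $O$ under $P_\eta$ is $f_\eta=\frac12\sum_{u=\pm1}F(u)H(u)$, where
\[
F(u)=(1+hu)^Je^{-huX},\qquad H(u)=(1+\eta u)^\Delta e^{-\eta uX}\{1+Ym(u)\}.
\]
Write $F(u)=F_0+uF_1$ and $H(u)=H_0+uH_1$ for $u=\pm1$. Then $f_\eta=F_0H_0+F_1H_1$, with $|F_0|\le C^{1+J}$ and $|F_1|\le hC^{1+J}$. If $\Delta=1$, then $Y=0$ and $H_0=\cosh(\eta X)-\eta\sinh(\eta X)$. If $\Delta=0$, then \eqref{eq:m} gives $H_0=\cosh(\eta\tau)$. In both cases $H_0=1+O(\eta^2)$ and $H_1=Y/2+O(\eta)$. Since $\eta\le h$,
\[
|f_\eta-f_0|\le h\eta\,C^{1+J},\qquad f_0\ge C^{-1-J}.
\]
The chi-squared divergence of $P_\eta$ from $P_0$ is thus at most $Ch^2\eta^2$.

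Choose $h=\max(s/c_1,n^{-1/4}/2)$ and $\eta=c_2/(h\sqrt n)$ with $c_2\le1/4$, so that $\eta\le h\le1/2$. For small $c_2$, the $n$-sample laws are within total variation distance $1/2$. The effect under $P_0$ is zero. By \eqref{eq:sep}, the minimax risk is at least $c\eta\ge c\min\{n^{-1/4},(s\sqrt n)^{-1}\}$.

\emph{The term $\delta$.} Now let $\nu=1+U'/2$, with $U'$ a fair sign independent of $U$, and let $\eta=\delta/(2+\tau)$. Compare the outcome \eqref{eq:m} with the outcome in which $Y_\tau$ is an independent fair sign. Both models satisfy \eqref{eq:delta} with $\gamma^*=(1,0)$. Both satisfy \eqref{eq:s} with $s=s_0$, by the calculation above with $h=1/2$. Given $X$, the events are independent of $(U,Y_\tau)$, so the two laws of $O$ coincide. By \eqref{eq:sep}, the effects differ by at least $c\delta$.

The larger of the two lower bounds is at least half their sum. \qed

\subsection{Proof of Theorem \ref{thm:link}}

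Let $\ell(v)=a_0+a_1v$ be the best uniform affine approximation to $g$. Its coefficients are bounded by $C$. The sample mean of $w_aY$ has variance at most $C/n$, and it has bias at most $C\delta_g$, as in \eqref{eq:bias}. This proves the upper bound.

For the lower bound, assume $\delta_g>0$. By Chebyshev's alternation theorem, there are points $v_1<v_2<v_3$ at which $g-\ell$ takes the values $\pm\delta_g$ with alternating signs. Put $\bar\lambda=\ell(v_2)$ and $\eta=\delta_g$. Consider the point mass at $v_2$ and the distribution on $\{v_1,v_3\}$ with mean $v_2$. They can be labeled $\pi_{1}$ and $\pi_{-1}$ so that
\[
\int v\,d\pi_u(v)=v_2,\qquad\int g\,d\pi_u=\bar\lambda+\eta u .
\]
Divide $[0,\tau]$ into $N$ equal intervals. Given a fair sign $U$, let $\nu$ be constant on each interval, with independent values drawn from $\pi_U$, and let $\lambda=g(\nu)$. Let $Y_t=0$ for $t<\tau$. In one model draw $Y_\tau$ from \eqref{eq:m}, and in the other let it be an independent fair sign. Both models belong to $\cP_g$.

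Use Lebesgue measure plus an atom at $\tau$ for $X$, and the unit-rate Poisson law on $[0,X)$ for $Z$. Given $U$, the density of $(X,Z)$ is
\[
\E\Big[g(\nu(X))^\Delta\prod_j\nu(t_j)\,\exp\Big\{-\int_0^X(g(\nu)+\nu-1)dt\Big\}\Bigm|U\Big],
\]
where only $\nu$ is averaged. Fix distinct times $t_1,\dots,t_J,X$ and let $N\to\infty$. These times eventually fall in different intervals, so the factors before the exponential are independent. The exponential is bounded and, by the law of large numbers, converges in probability to a constant. The density therefore tends to
\[
(\bar\lambda+\eta U)^\Delta\,v_2^J\exp\{-(\bar\lambda+\eta U+v_2-1)X\}.
\]
This is the density for the hazard $\bar\lambda+\eta U$ and the constant proxy rate $v_2$. By Scheff\'e's lemma, the law of $O$ converges in total variation in each model.

In the limit the events are independent of $U$ given $X$, and the outcome of an untreated subject is a fair sign in both models. So the two limiting laws coincide. By bounded convergence, the two effects tend to \eqref{eq:sep} and to zero. For fixed $n$, letting $N\to\infty$ in the two-point bound gives a minimax risk of at least $c\delta_g$. \qed

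\end{document}
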